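\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cc}{\overline{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{C}}
\newcommand{\RM}{\mathcal{M}}
\newcommand{\swb}{\mathfrak{M}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{When does a drawdown constraint on dividends\\ make a firm gamble?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm has a Brownian surplus with drift $\mu>0$. Its dividend rate may not exceed a ceiling $\cc$, nor fall below a proportion $b\in(0,1]$ of its running maximum. We ask whether this firm gains from fair gambles. It does so in some state exactly when its value function fails to be concave in the surplus. If $\cc\le\mu$, we prove concavity for every $b$ and every volatility; the case $b=1$ settles a question of Guan and Xu. For sufficiently small volatility, gambles are worthless if $b\cc<\mu$ and valuable in some states if $b\cc>\mu$. For a fixed initial running maximum and all sufficiently large ceilings, we solve the problem with gambles explicitly. The firm spends all surplus above a barrier on lottery tickets, and raises its running maximum only upon winning. Without a ceiling, a firm that may gamble and has not yet paid dividends has exactly de Finetti's unconstrained value, whatever $b$ is.

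\bigskip
\noindent{\bf Keywords.} Optimal dividends; drawdown constraint; ratcheting; concavity; fair gambles; free boundary problem.

\bigskip
\noindent{\bf 2020 Mathematics Subject Classification.} 35R35; 91G05; 91G50; 93E20.
\end{abstract}

\section{Introduction}

In the Brownian version of de Finetti's dividend problem \cite{dF}, the value function is concave, with or without a ceiling on the payout rate (Asmussen and Taksar \cite{AT}). The threat of ruin thus makes risk-neutral shareholders refuse every fair bet. A drawdown constraint, which forbids the dividend rate to fall below a proportion $b$ of its running maximum, is meant to make payouts steadier. This paper asks whether such a rule can make the firm seek risk, and how much of its cost the firm can then recover.

For Brownian surplus, Albrecher, Azcue and Muler treated the ratcheting case $b=1$ in \cite{AAM22} and general $b$ in \cite{AAM23}, by viscosity methods. Strong solutions and optimal feedback rules were obtained by Guan and Xu \cite{GX24} for $b=1$, and by Guan, Fan and Xu \cite{GFX} for general $b$. The last two papers prove concavity only where the marginal value of surplus exceeds one. Guan and Xu assume that the ceiling $\cc$ is at most the drift $\mu$. They observe global concavity numerically and leave it open \cite[after Theorem 3.3]{GX24}. The usual averaging argument fails: two strategies are ruined at different times, and their average rate may drop too far at the first of these times. In a model where capital injections exclude ruin, concavity does hold \cite[Lemma 2.1]{GX26}.

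Our starting point is the no-ceiling model of \cite{GFX}. Its switching boundary is bounded, so its value equals the surplus $x$ when $x$ is large. The value exceeds $x$ for small $x>0$, and therefore cannot be concave. We add fair gambles to the model and obtain three results.
\begin{enumerate}
\item Gambles are worthless whenever $\cc\le\mu$, and no larger bound works for all $b$ and all volatilities. As the volatility tends to zero, the dividing line is $b\cc=\mu$ (Theorem \ref{thm:main}).
\item For a fixed initial running maximum and a large ceiling, the problem with gambles has an explicit solution. The running maximum moves only once, straight to the ceiling, when the firm wins a lottery (Theorem \ref{thm:large}).
\item Without a ceiling, future increases of the running maximum cost nothing. Only the floor inherited from the past affects the value (Theorem \ref{thm:infty}).
\end{enumerate}

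It is known that an irreversible decision can create local convexity and a demand for risk. Examples are growth options (D\'ecamps and Villeneuve \cite{DV}; Hugonnier, Malamud and Morellec \cite{HMM}), occupational choice (Vereshchagina and Hopenhayn \cite{VH}), and the sale of an indivisible asset (Henderson and Hobson \cite{HH}). Adding fair gambles unrelated to the underlying risk follows \cite{HH}. Reppen, Rochet and Soner \cite{RRS} study gambling for resurrection in a dividend model. Angoshtari, Bayraktar and Young \cite{ABY} combine a drawdown constraint with power utility and an asset that carries a risk premium. Here there is no risk premium, and the payout rule alone creates the incentive.

The main technical step is a reduction to one variable. We freeze the running maximum at $c$ and consider the solution of the resulting ODE that has slope $p$ at its inflection point. Let $\Lambda(p,c)$ be the intercept of the tangent there. Comparison arguments show that the value function is concave if every critical point of $c\mapsto\Lambda(p,c)$ is a nondegenerate maximum. We verify this condition by taking the slope as the independent variable, which fixes the position of the kink of the nonlinear operator. No smoothness or monotonicity of the free boundaries is needed.

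Section \ref{sec:model} formulates the problem and recalls what we use from \cite{GFX}. Sections \ref{sec:ceiling} and \ref{sec:infty} treat the models with and without a ceiling. Section \ref{sec:remarks} compares the results with earlier work. The longer proofs are in the appendices.

\section{Model formulation}\label{sec:model}

Fix $\mu,\sigma,r>0$, $b\in(0,1]$ and a ceiling $\cc>0$, which is finite unless stated otherwise. Let $x\ge0$ be the initial surplus and $c\in[0,\cc]$ the initial running maximum. A strategy consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$ for that filtration, and
\begin{itemize}
\item an adapted, right-continuous, non-decreasing process $\RM$ with values in $[c,\cc]$;
\item a progressively measurable dividend rate $\DD$ with $b\RM_t\le\DD_t\le\RM_t$;
\item a c\`adl\`ag martingale $G$, the cumulative gain from gambling, with $\E G_0=0$ and $[G,W]=0$.
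\end{itemize}
The surplus and the ruin time are
\[
X_t=x+\int_0^t(\mu-\DD_u)\dd u+\sigma W_t+G_t,\qquad \tau=\inf\{t\ge0\mid X_t\le0\}.
\]
We require $X_\tau=0$ on $\{\tau<\infty\}$. Thus the firm cannot hedge its business risk, and it cannot stake more than it owns. The value with gambles is
\[
\hV(x,c)=\sup\E\Big[\int_0^\tau e^{-rt}\DD_t\dd t\Big].
\]
Let $V(x,c)$ be the value function of \cite{GFX}, in which $G=0$, the filtration is Brownian, and $\RM_t=c\vee\sup_{u\le t}\DD_u$. Clearly $V\le\hV$. We call gambles \emph{worthless} if $\hV=V$ on all of $[0,\infty)\times[0,\cc]$.

Throughout, we write
\[
\LL f=\tfrac12\sigma^2f''+\mu f'-rf,\qquad T(q)=\max\{b(1-q),\,1-q\},\qquad \HH_cf=\LL f+c\,T(f').
\]
Let $\gamma$ be the positive root of $\frac12\sigma^2\gamma^2+(\cc-\mu)\gamma=r$. The equivalent maximum rate is
\[
\swb(x,c)=\max\{s\in[c,\cc]\mid V(x,s)=V(x,c)\}.
\]
The following facts are taken from \cite[Lemma 3.2, Theorems 3.3--3.5 and 3.9, Proposition 3.7, Lemma D.1]{GFX}.

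\begin{proposition}[Guan, Fan and Xu]\label{prop:known}
If $2\mu\cc\le\sigma^2r$, then $V(x,c)=\frac{\cc}{r}(1-e^{-\gamma x})$. If $2\mu\cc>\sigma^2r$, the following hold.
\begin{enumerate}
\item[\rm(V1)] The function $g=V(\cdot,\cc)$ is $C^2$, strictly concave, and solves $\HH_{\cc}g=0$. There is $y_0>0$ such that $g(x)=\cc/r-\gamma^{-1}e^{-\gamma(x-y_0)}$ for $x\ge y_0$. The value $g$ is attained by paying $b\cc$ below $y_0$ and $\cc$ otherwise.
\item[\rm(V2)] $V$ is bounded, continuous and non-increasing in $c$, with $V(0,c)=0$ and $0\le V_x\le K$ for a constant $K$. For each $c$, we have $V(\cdot,c)\in W^{2,2}_{\rm loc}[0,\infty)$ and $\HH_cV(\cdot,c)\le0$ a.e.
\item[\rm(V3)] If $x>0$ and $m=\swb(x,c)$, then $\HH_mV(\cdot,m)=0$ on $(0,x)$ and $V(\cdot,m)=V(\cdot,c)$ on $[x,\infty)$.
\item[\rm(V4)] $V_x(y,c)\le\max\{V_x(x,c),1\}$ for $y\ge x$.
\end{enumerate}
\end{proposition}

Upper bounds for $\hV$ come from concave supersolutions.

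\begin{proposition}[Verification]\label{prop:ver}
Let $w:[0,\infty)\times[c,\cc]\to[0,\infty)$ be concave and uniformly Lipschitz in its first variable, and non-increasing in its second. Suppose that $\HH_sw(\cdot,s)\le0$ a.e.\ for each $s\in[c,\cc]$. Then $\hV\le w$. The same holds for $\cc=\infty$, with $[c,\infty)$ in place of $[c,\cc]$.
\end{proposition}

The proof is in Appendix \ref{app:basic}.

\begin{corollary}\label{cor:equiv}
Gambles are worthless if and only if $V(\cdot,c)$ is concave for every $c\in[0,\cc]$.
\end{corollary}
\begin{proof}
If these functions are concave, apply Proposition \ref{prop:ver} to $w=V$. (When $2\mu\cc\le\sigma^2r$, we have $V_x\le1$ and hence $\HH_sV\le\HH_{\cc}V=0$.) Conversely, a two-point lottery $G_0$ followed by nearly optimal strategies shows that $\hV(\cdot,c)$ lies above every chord of $V(\cdot,c)$.
\end{proof}

\section{The ceiling model: $\cc<\infty$}\label{sec:ceiling}

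\subsection{Barrier functions}

Imagine that the running maximum is frozen at $c$, and that the firm can also sell surplus at a unit price $p\le1$. As in classical singular control \cite{SLG}, one expects sales to occur at an inflection point of a solution of the ODE. This suggests the following family of functions.

\begin{lemma}\label{lem:U}
For $p\in(0,1]$ and $c\ge0$, there are a unique $\xi=\xi(p,c)>0$ and a unique $U=U(\cdot\,;p,c)\in C^2[0,\infty)$ such that
\[
U(0)=0,\qquad \HH_cU=0\ \text{ on }[0,\xi],\qquad U'=p\ \text{ on }[\xi,\infty).
\]
We have $U''<0$ on $[0,\xi)$, and $U(x)=\Lambda(p,c)+px$ for $x\ge\xi$, where
\begin{equation}\label{Lambda}
\Lambda(p,c)=\frac{\mu p+c(1-p)}{r}-p\,\xi(p,c)>0.
\end{equation}
Moreover $\HH_cU=-rp(x-\xi)^+$, and $\xi,U,U',U''$ are jointly continuous in all their arguments.
\end{lemma}

The proof is in Appendix \ref{app:basic}. For $c=0$ we have $U(\cdot\,;p,0)=p\,\overline v$ and $\xi(p,0)=x_\infty$, where $\overline v=U(\cdot\,;1,0)$ and $x_\infty$ are the value and the optimal barrier of de Finetti's unconstrained problem \cite{AT}.

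\subsection{Concavity of the value function}

Consider the condition
\begin{equation}\label{Q}
\Lambda_c(p,c)=0\ \Longrightarrow\ \Lambda_{cc}(p,c)<0,\qquad\text{for all }(p,c)\in(0,1)\times[0,\cc].
\end{equation}

\begin{proposition}\label{prop:key}
For each $p\in(0,1)$, the function $\Lambda(p,\cdot)$ is $C^2$ on $[0,\infty)$. Condition \eqref{Q} holds if $\cc\le\mu$. It also holds if $b\cc<\mu$ and $\sigma^2r\le\ep_0$, where $\ep_0>0$ depends only on $\mu$, $b$ and $\cc$.
\end{proposition}

\begin{proposition}\label{prop:crit}
If \eqref{Q} holds, then $V(\cdot,c)$ is concave for every $c\in[0,\cc]$.
\end{proposition}

These propositions are proved in Appendices \ref{app:key} and \ref{app:crit}.

\begin{theorem}[When gambles have value]\label{thm:main}
Fix $\mu,r>0$, $b\in(0,1]$ and $\cc\in(0,\infty)$.
\begin{enumerate}
\item[\rm(i)] If $\cc\le\mu$, then for every $\sigma>0$ all the functions $V(\cdot,c)$ are concave, and gambles are worthless.
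\item[\rm(ii)] If $b\cc<\mu$, the same is true for all sufficiently small $\sigma$.
\item[\rm(iii)] If $b\cc>\mu$ and $c\in(\mu/b,\cc)$, then for all sufficiently small $\sigma$ the function $V(\cdot,c)$ is not concave, and $\hV(x,c)>V(x,c)$ for some $x$.
\end{enumerate}
In particular, gambles are worthless for all $b$ and all $\sigma$ if and only if $\cc\le\mu$.
\end{theorem}
\begin{proof}
Parts (i) and (ii) follow from Propositions \ref{prop:key} and \ref{prop:crit} and Corollary \ref{cor:equiv}. Part (iii) is proved in Appendix \ref{app:small}. For the last assertion, use (i), and (iii) with $b=1$.
\end{proof}

The number $b\cc$ is the highest floor that the firm can impose on itself. At low volatility, gambling pays if this floor exceeds the firm's income, and does not pay if it is lower. Part (i) also gives a monotonicity that was observed numerically for $b=1$ in \cite{GX24}.

\begin{corollary}
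If $\cc\le\mu$, then $V(x,c)$ is non-increasing in $\sigma$.
\end{corollary}
\begin{proof}
A concave supersolution remains a supersolution when $\sigma$ increases. Apply Proposition \ref{prop:ver}.
\end{proof}

\subsection{The optimal gamble for a large ceiling}

For a large ceiling, $\hV$ is obtained by joining a barrier function to $g$ along a common tangent.

\begin{theorem}[Optimal value and strategy]\label{thm:large}
Fix $\mu,\sigma,r>0$, $b\in(0,1]$ and $c\ge0$. For all sufficiently large $\cc$, the equation
\begin{equation}\label{tangent}
\Lambda(p,c)=\max_{x\ge0}\{g(x)-px\}
\end{equation}
has a unique root $p\in(0,1)$. Put $\xi=\xi(p,c)$ and $\eta=y_0+\gamma^{-1}\log(1/p)$. Then $\xi<\eta$,
\begin{equation}\label{hatv}
\hV(x,c)=\begin{cases}U(x;p,c),&0\le x\le\eta,\\ g(x),&x\ge\eta,\end{cases}
\end{equation}
and $\hV(x,c)>V(x,c)$ for $\xi<x<\eta$. The following strategy is optimal.
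\begin{enumerate}
\item[\rm(a)] If $\xi<x<\eta$, take at once the fair lottery that moves the surplus to $\xi$ or to $\eta$.
\item[\rm(b)] On $[0,\xi]$, keep $\RM=c$. Pay $bc$ where $U'>1$ and $c$ where $U'\le1$. Reflect the surplus at $\xi$ by spending all overflow on fair lottery tickets with prize $\eta-\xi$.
\item[\rm(c)] Once the surplus is at least $\eta$, set $\RM=\cc$, stop gambling, and follow the rule in {\rm(V1)}.
\end{enumerate}
As $\cc\to\infty$,
\begin{equation}\label{asym}
1-p\sim\sqrt{\frac{2r\Lambda(1,c)}{\cc}},\qquad \eta\sim\sqrt{\frac{2\Lambda(1,c)\,\cc}{r}}.
\end{equation}
\end{theorem}

The proof, including the construction of the lottery in (b), is in Appendix \ref{app:large}. By Corollary \ref{cor:equiv}, concavity fails for some running maximum once the ceiling is large, at every volatility.

For $c=0$, the theorem gives $\hV(x,0)=p\,\overline v(x)$ on $[0,\eta]$. The firm uses de Finetti's barrier $x_\infty$, but it pays no dividend at all until it wins. Each unit spent on tickets is worth $p$ to the shareholders and leaves the running maximum unchanged unless a ticket wins. The tickets therefore act as dividends that the constraint does not record.

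\section{The no-ceiling model: $\cc=+\infty$}\label{sec:infty}

Let $V^\infty$ and $\hV^\infty$ be the values without and with gambles when $\RM$ may take any value in $[c,\infty)$.

\begin{theorem}\label{thm:infty}
For all $b\in(0,1]$ and $x,c\ge0$,
\[
\hV^\infty(x,c)=U(x;1,c).
\]
This function depends on $b$ and $c$ only through $bc$. In particular, $\hV^\infty(\cdot,0)=\overline v$ for every $b$.
\end{theorem}
\begin{proof}
Let $U=U(\cdot\,;1,c)$. Since $U'\ge1$, we have $T(U')=b(1-U')\le0$. Hence $\HH_sU\le\HH_cU\le0$ for $s\ge c$. Proposition \ref{prop:ver} with $w(x,s)=U(x)$ gives $\hV^\infty(\cdot,c)\le U$. For the opposite inequality, let $\cc\to\infty$ in \eqref{hatv} and use \eqref{asym}. Finally, the equation for $U$ is $\LL U+bc(1-U')=0$, which involves only $bc$.
\end{proof}

By \cite[Theorem 4.1 and Proposition 4.2]{GFX}, $V^\infty(x,c)=x$ for all large $x$. A rich firm that cannot gamble is thus worth only its cash. With gambles it is worth $x+\mu/r-\xi(1,c)$, so its entire value in excess of cash comes from gambling.

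\section{Concluding remarks}\label{sec:remarks}

The results go beyond \cite{GX24,GFX} in two directions.
\begin{enumerate}
\item {\bf Global concavity.} Those papers give concavity on $\{V_x>1\}$. Theorem \ref{thm:main} gives it everywhere for $\cc\le\mu$, which is the full parameter range of \cite{GX24}, and for every drawdown proportion. For ratcheting, this range cannot be enlarged uniformly in $\sigma$.
\item {\bf The cost of the constraint.} The values in \cite{AAM22,AAM23,GX24,GFX} concern a firm that cannot add risk. Theorem \ref{thm:main}(i) shows that this restriction is harmless for $\cc\le\mu$. Theorems \ref{thm:large} and \ref{thm:infty} show that it is decisive for large ceilings.
\end{enumerate}
We have not determined the exact set of parameters for which gambles are worthless. In particular, the borderline $b\cc=\mu$ with $b<1$ is not covered at small volatility. Theorem \ref{thm:large} does not identify the smallest ceiling for which \eqref{hatv} holds.

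\begin{appendices}

\section{Proofs of Proposition \ref{prop:ver} and Lemma \ref{lem:U}}\label{app:basic}

\subsection{Proof of Proposition \ref{prop:ver}}
Let $K$ be the Lipschitz constant. The singular part of $w_{xx}$ is nonpositive. Hence $\LL w+d(1-w_x)\le0$ holds in distributions, for each $s$ and each $d\in[bs,s]$.

Set $w(x,s)=w(x,\cc)$ for $s>\cc$. Let $w^\ep(x,s)$ be the average of $w$ over $(x,x+\ep)\times(s,s+\ep)$ against a smooth mollifier. Then $w^\ep$ is smooth, nonnegative, concave in $x$ and non-increasing in $s$, and $w^\ep\le w+K\ep$. If $d\in[bs,s]$ and $s\le s'\le s+\ep$, then $d$ is within $\ep$ of $[bs',s']$. Therefore
\[
\LL w^\ep+d(1-w^\ep_x)\le(1+K)\ep,\qquad d\in[bs,s].
\]

Take a strategy started from $(x,s)$, and apply It\^o's formula to $e^{-rt}w^\ep(X_t,\RM_t)$ up to $\tau$. We have $[X]^{\rm cont}_t=\sigma^2t+[G]^{\rm cont}_t$. The integrals against $[G]^{\rm cont}$ and the continuous part of $\RM$ are nonpositive. So are the jump terms
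\[
w^\ep(X_t,\RM_t)-w^\ep(X_{t-},\RM_{t-})-w^\ep_x(X_{t-},\RM_{t-})\Delta G_t.
\]
It follows that
\[
e^{-r(t\wedge\tau)}w^\ep(X_{t\wedge\tau},\RM_{t\wedge\tau})+\int_0^{t\wedge\tau}e^{-ru}\big(\DD_u-(1+K)\ep\big)\dd u
\]
is a local supermartingale bounded below. By Jensen's inequality, its initial mean is at most $w^\ep(x,s)$. Fatou's lemma gives $\hV(x,s)\le w(x,s)+K\ep+(1+K)\ep/r$. Let $\ep\to0$. \qed

\medskip
If $G=0$ and $w=V$, this argument needs no concavity. A gap between $\hV$ and $V$ is therefore due to gambling, and not to the larger class of filtrations and dividend rates.

\subsection{Proof of Lemma \ref{lem:U}}
Suppose $\HH_cf=0$ on an interval. Put $\beta=1$ where $f'\le1$ and $\beta=b$ elsewhere. Then $f''$ is locally Lipschitz, and differentiation gives
\begin{equation}\label{shape}
(\omega f'')'=\frac{2r}{\sigma^2}\,\omega f'\quad\text{a.e.},\qquad \omega=\exp\int\frac{2(\mu-c\beta)}{\sigma^2}\dd x.
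\end{equation}
Now let $f$ solve $\HH_cf=0$ on $\mathbb R$ with
\begin{equation}\label{cauchy}
rf(0)=\mu p+c(1-p),\qquad f'(0)=p.
\end{equation}
These conditions say exactly that $f'(0)=p$ and $f''(0)=0$. By \eqref{shape}, $f''<0$ on $(-\infty,0)$, $f''>0$ on $(0,\infty)$, and $f'\ge p$. Hence $f$ has a unique zero $-\xi<0$, and necessarily $U(x)=f(x-\xi)$ on $[0,\xi]$.

The formulas for $\Lambda$ and $\HH_cU$ follow from \eqref{cauchy}. Strict concavity on $[0,\xi]$ and $U(0)=0$ give $\Lambda>0$. Continuity follows from continuous dependence for Lipschitz ODEs. \qed

\subsection{A comparison lemma and a normalization}

\begin{lemma}\label{lem:comp}
Let $f_1,f_2\in W^{2,1}[0,a]$ satisfy $\HH_cf_1\ge\HH_cf_2$ a.e., $f_1(0)=f_2(0)$ and $f_1'(a)\le f_2'(a)$. Then $f_1\le f_2$.
\end{lemma}
\begin{proof}
Since $T$ is Lipschitz, the difference $d=f_1-f_2$ satisfies
\begin{equation}\label{linear}
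\tfrac12\sigma^2d''+\kappa d'\ge rd\quad\text{a.e.}
\end{equation}
for a bounded measurable $\kappa$. If $d$ is positive somewhere, there is a point with $d>0$ and $d'>0$. By \eqref{linear}, both inequalities persist up to $a$. This contradicts $d'(a)\le0$.
\end{proof}

Dividing surplus, value and time by $\sigma^2/2$ replaces $(\sigma^2,r)$ by $(2,r\sigma^2/2)$. It leaves $\mu,b,c,\cc$ and $p$ unchanged. \emph{In Appendices \ref{app:key}, \ref{app:crit} and \ref{app:large} we therefore take $\sigma^2=2$.}

\section{Proof of Proposition \ref{prop:key}}\label{app:key}

\subsection{The derivatives of $\Lambda$}
Fix $p\in(0,1)$ and put $\alpha=(1-p)/(rp)$. Let $f$ solve $\HH_cf=0$ with \eqref{cauchy}. We measure the distance $t\ge0$ to the left of the inflection point, and define
\[
f'(-t)=p\,y(t),\qquad y=1+rz,\qquad F(t)=\int_0^tz,\qquad E=z'.
\]
Thus $E>0$ for $t>0$, and the slope $py$ equals one exactly when $z=\alpha$. Put
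\[
B(z)=\min\{z,\ \alpha+b(z-\alpha)\},\qquad \beta=B'(z),\qquad \delta=\mu-c\beta.
\]
We have $f(-t)=p(\mu/r+\alpha c-t-rF)$, and the equation becomes
\begin{equation}\label{E}
E=t+rF+\mu z-cB(z),\qquad E'=y+\delta E.
\end{equation}
The function $z$ increases from $0$ to $\infty$. Let $\ell$ be the point where $z(\ell)=\alpha$. At $\ell$, $\beta$ drops from $1$ to $b$, and $\delta$ rises by $(1-b)c$.

Let $\Theta(\cdot,c)$ be the inverse of $t\mapsto F(t)$. From $f(-\xi)=0$ and \eqref{Lambda} we get $\Lambda=prF(\xi)$ and
\begin{equation}\label{implicit}
\Theta\Big(\frac{\Lambda}{pr},c\Big)+\frac{\Lambda}{p}=\frac{\mu}{r}+\alpha c.
\end{equation}

Now regard $t,F,E$ as functions of $(z,c)$. They satisfy $t_z=1/E$ and $F_z=z/E$, with $E$ given by \eqref{E}. For $z\le\alpha$ the equation for $f$ is linear and $z\sim t^2/2$ as $t\to0$, so they are analytic in $(\sqrt z,c)$. For $z\ge\alpha$ the system is smooth in $(t,F,c)$. Hence $t$ and $F$ are smooth in $c$, and all their $c$-derivatives are $C^1$ in $(z,c)$ for $z>0$.

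A dot will denote $\partial_c$ at fixed $z$. Primes and integrals refer to $t$ at fixed $c$. Put
\[
h=-\dot E/E,\qquad k=y/E,\qquad \lambda=E/z.
\]
Then $\dot t=\int_0^th$ and $\dot F=\int_0^tzh$. By \eqref{E},
\begin{equation}\label{Eh}
Eh=B(z)-\dot t-r\dot F.
\end{equation}
Differentiating in $t$ and using $E'=(k+\delta)E$, we obtain
\begin{equation}\label{system}
h'=\beta-(2k+\delta)h,\qquad k'=r-k(k+\delta),\qquad \lambda'=\lambda(k+\delta-\lambda).
\end{equation}
As $t\to0$, we have $E\sim t$, $k\sim1/t$, $\lambda\sim2/t$ and $h\sim t/3$. In particular, $h>0$ for all $t>0$. Also, $k'$ is negative near $0$, satisfies $k''=-(2k+\delta)k'$ away from $\ell$, and does not jump upward at $\ell$. Therefore
\begin{equation}\label{kk}
k(k+\delta)\ge r.
\end{equation}

Define $J=\dot F/z$ and $N=z\ddot t-\ddot F$. The chain rule gives
\begin{equation}\label{first}
\Theta_F=1/z,\qquad \Theta_c=\dot t-J.
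\end{equation}
Both expressions are $C^1$, so $\Theta$ is $C^2$. By \eqref{implicit}, so is $\Lambda(p,\cdot)$. We have $\partial_z(\dot t-J)=J/z$, and $\partial_cz=-EJ$ at fixed $F$. Hence
\[
z\,\Theta_{cc}=N-EJ^2.
\]
By \eqref{implicit}, $\Lambda_c=0$ means $\Theta_c=\alpha$, and in that case $\Lambda_{cc}$ has the sign of $-\Theta_{cc}$. So we must prove that
\begin{equation}\label{goal}
\int_0^\xi h-J(\xi)=\alpha\quad\Longrightarrow\quad N(\xi)>E(\xi)J(\xi)^2.
\end{equation}

Differentiating $t_z=1/E$ and $F_z=z/E$ twice in $c$ gives
\[
(\ddot t\,)'=2h^2-\frac{\ddot t+r\ddot F}{E},\qquad (\ddot F)'=z\,(\ddot t\,)'.
\]
Thus $N'=E\ddot t$, and
\begin{equation}\label{N}
N''-\delta N'-rN=2Eh^2,\qquad N(0)=N'(0)=0.
\end{equation}
In particular, $N,N'>0$ for $t>0$. Define $\Gamma$ on $[\ell,\infty)$ by
\begin{equation}\label{Gamma}
\Gamma''+(2k+\delta)\Gamma'=2h^2,\qquad \Gamma(\ell)=\Gamma'(\ell)=0.
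\end{equation}
Then $\Gamma'\ge0$. Since $E''-\delta E'-rE=0$ on $(\ell,\infty)$, the product $E\Gamma$ solves the equation in \eqref{N} there, with zero Cauchy data at $\ell$. Consequently
\begin{equation}\label{NG}
N>E\Gamma\quad\text{on }[\ell,\infty).
\end{equation}
It remains to show, under the hypothesis of \eqref{goal}, that $\xi>\ell$ and $\Gamma(\xi)\ge J(\xi)^2$.

\subsection{The case $c\le\mu$}
Here $\delta\ge0$ everywhere.

\begin{lemma}\label{lem:ineq}
If $0\le c\le\mu$, then for all $t>0$ with $t\ne\ell$,
\[
\lambda\ge k,\qquad 2\lambda h\ge\beta,\qquad (3k+2\delta)h\ge\beta,\qquad E\ge3h.
\]
\end{lemma}
\begin{proof}
Let $P_1,\dots,P_4$ be the four left sides minus the corresponding right sides. Their limits at $0$ are $+\infty$, $1/3$, $0$ and $0$. None of them jumps downward at $\ell$. Away from $\ell$, \eqref{E} and \eqref{system} give
\begin{align*}
P_1'+\lambda P_1&=\lambda\delta-k',\\
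P_2'+2\lambda P_2&=2\lambda hP_1,\\
P_3'+(3k+2\delta)P_3&=h\big(2\delta(k+\delta)+3r\big),\\
P_4'+(2k+\delta)P_4&=3(y-\beta)+2\delta E.
\end{align*}
Taken in this order, the right sides are nonnegative. So each $P_i$ is increasing wherever it is negative, and hence never becomes negative.
\end{proof}

Assume the hypothesis of \eqref{goal}. By the last inequality of the lemma, $a:=\int_0^\ell h\le\alpha/3$. Since $\int_0^\xi h>\alpha$, we have $\xi>\ell$. Moreover,
\[
\int_0^\ell zh\le\alpha a\le\frac\alpha2(\alpha-a)=\frac\alpha2\Big(\int_\ell^\xi h-J(\xi)\Big).
\]
Add $\int_\ell^\xi zh$ to both sides and use $\int_0^\xi zh=z(\xi)J(\xi)$. This yields
\begin{equation}\label{Ju}
0<J(\xi)\le u(\xi),\qquad\text{where}\quad u(t)=\frac{1}{z(t)+\alpha/2}\int_\ell^t\Big(z+\frac\alpha2\Big)h.
\end{equation}

On $(\ell,\infty)$ put $\rho=E/(z+\alpha/2)$. Then
\[
3\rho\ge2\lambda,\qquad \rho'=\rho(k+\delta-\rho),\qquad u'+\rho u=h.
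\]
Together with \eqref{system}, these give
\[
u''+(2k+\delta)u'=b-(3k+2\delta)\rho u+\rho^2u-\rho u'.
\]
Let $D=\Gamma-u^2$. Using \eqref{Gamma} and $h^2-u'^2=\rho u(2u'+\rho u)$, we find
\begin{equation}\label{D}
D''+(2k+\delta)D'=2u\,\big[\,3\rho u'+(3k+2\delta)\rho u-b\,\big].
\end{equation}

Consider a point where $D'<0$. There $u'>0$, because $\Gamma'\ge0$ and $u\ge0$. By Lemma \ref{lem:ineq}, both $3\rho$ and $3k+2\delta$ are at least $b/h$. So the bracket in \eqref{D} is at least $(b/h)(u'+\rho u)-b=0$, and $D''>0$ at that point. Since $D'(\ell)=0$, it follows that $D'$ is never negative. As $D(\ell)=0$, we get $\Gamma(\xi)\ge u(\xi)^2\ge J(\xi)^2$. With \eqref{NG}, this proves \eqref{goal} for $c\le\mu$.

\subsection{The case $\mu<c\le\cc<\mu/b$, with $r$ small}
We show that $J(\xi)$ stays bounded and $\Gamma(\xi)\to\infty$ as $r\to0$, uniformly in $p$ and $c$. Below, $r$ is small, and $K$ denotes positive constants that depend only on $\mu,b,\cc$. Write $q=py$, so that $q(\ell)=1$ and $q'=rq/k$.

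On $(0,\ell)$ we have $\delta<0$. So \eqref{kk} gives $k\ge\sqrt r$ and $2k+\delta\ge k+r/k\ge2\sqrt r$. Hence
\[
q'(\ell)\le\sqrt r,\qquad h(\ell)\le\frac{1}{2\sqrt r}.
\]
The equation for $f$ at $-\ell$ reads $rf(-\ell)=\mu-q'(\ell)$. Therefore $Y:=\xi-\ell>0$, and
\begin{equation}\label{intq}
\frac{\mu}{2r}\le f(-\ell)=\int_\ell^\xi q\le\frac{\mu}{r}.
\end{equation}

On $(\ell,\infty)$, $\delta$ is a constant in $[\mu-b\cc,\mu]$ and $q''=\delta q'+rq$. Thus $q\le Ke^{K(t-\ell)}$, and \eqref{intq} shows that $Y\to\infty$ uniformly. Integrating the equation once gives
\begin{equation}\label{qprime}
q'\ge\delta(q-1)+r(t-\ell).
\end{equation}
We draw three consequences.
\begin{itemize}
\item We have $q\ge r\delta(t-\ell)^3/6$. So \eqref{intq} gives $Y\le Kr^{-1/2}$.
\item We have $\int_\ell^t(q-1)\le(q(t)-1)/\delta$. So \eqref{intq} and the bound on $Y$ give $1/r\le Kq(\xi)$.
\item For $t\ge\ell+1$ we have $q'\ge rq$, that is, $k\le1$.
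\end{itemize}
By \eqref{system} and \eqref{kk}, $(qh)'\le q$. Integrating twice, we obtain
\[
\int_\ell^\xi qh\le Yh(\ell)+Y^2+\frac{q(\xi)}{\delta^2}\le Kq(\xi).
\]
Also $z(t)/z(\xi)\le q(t)/q(\xi)$ for $t\le\xi$, and $r\dot F(\ell)\le z(\ell)$ by \eqref{Eh}. Hence
\[
J(\xi)\le\frac{1}{rq(\xi)}+\frac{1}{q(\xi)}\int_\ell^\xi qh\le K.
\]

Finally, $2k+\delta\le2+\mu$ for $t\ge\ell+1$. So \eqref{system} gives $h\ge1/K$ for $t\ge\ell+2$, and \eqref{Gamma} gives $\Gamma'\ge1/K$ for $t\ge\ell+3$. Thus $\Gamma(\xi)\ge(Y-3)/K\to\infty$. This proves \eqref{goal} for small $r$, and completes the proof of Proposition \ref{prop:key}. \qed

\section{Proof of Proposition \ref{prop:crit}}\label{app:crit}

If $2\mu\cc\le\sigma^2r$, concavity is clear from Proposition \ref{prop:known}. We may therefore use (V1)--(V4).

\begin{lemma}\label{lem:cross}
If $x>0$, $c<s\le\cc$ and $V_x(x,c)\le1$, then $V_x(x,s)\ge V_x(x,c)$.
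\end{lemma}
\begin{proof}
Put $v=V(\cdot,c)$ and $d=v-V(\cdot,s)\ge0$. Suppose $d'(x)>0$. Then also $d(x)>0$.

Let $y>x$ be a point where $d(y)>0$ and $v''(y)$ exists. Then $m=\swb(y,c)<s$. The function $V(\cdot,m)$ touches $v$ from below at $y$. So their first derivatives agree there, and $v''(y)\ge V_{xx}(y-,m)$. By (V3), $\HH_mv(y)\ge0$. By (V4), $T(v'(y))\ge0$, and therefore $\HH_sv(y)\ge0$.

Together with (V2), this shows that \eqref{linear} holds a.e.\ on $\{d>0\}\cap(x,\infty)$. Hence $d$ and $d'$ stay positive on $[x,\infty)$, and $d''+\|\kappa\|_\infty d'\ge rd(x)>0$ there. So $d'$ is bounded away from zero, which contradicts the boundedness of $V$.
\end{proof}

\begin{lemma}\label{lem:local}
Assume \eqref{Q}. If $\HH_cV(\cdot,c)=0$ on $(0,x_1)$, then $V_{xx}(\cdot,c)\le0$ on $(0,x_1)$.
\end{lemma}
\begin{proof}
By (V1) we may assume $c<\cc$. Put $v=V(\cdot,c)$, and suppose $v''(x_2)>0$ for some $x_2\in(0,x_1)$. Then $v'(x_2)<1$ by (V4), whereas $v'(0)\ge g'(0)>1$. So $v'$ attains its minimum $p<1$ over $[0,x_2]$ at an interior point $\xi$. If $p=0$, then $v'$ solves the linear equation \eqref{shape} with zero Cauchy data at $\xi$, which is impossible. Thus $p\in(0,1)$, $\xi=\xi(p,c)$, and $v=U(\cdot\,;p,c)$ on $[0,\xi]$. By \eqref{shape}, $v'>p$ on $(\xi,x_1)$. Therefore
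\begin{equation}\label{exceed}
\max_{x\ge0}\{v(x)-px\}>\Lambda(p,c).
\end{equation}

Let $s>c$ be close to $c$, and put $\xi_s=\xi(p,s)$. By \eqref{Lambda} and Proposition \ref{prop:key}, $\xi_s-\xi=O(s-c)$. So $p\le v'(\xi_s)<1$, and Lemma \ref{lem:cross} gives $V_x(\xi_s,s)\ge p$. By Lemma \ref{lem:comp},
\[
U(\cdot\,;p,s)\le V(\cdot,s)\le v\quad\text{on }[0,\xi_s].
\]
Evaluating at $\xi_s$ and using $v'(\xi)=p$, we get
\[
\Lambda(p,s)\le v(\xi_s)-p\xi_s=\Lambda(p,c)+o(s-c).
\]
Thus $\Lambda_c(p,c)\le0$. By \eqref{Q}, $\Lambda(p,\cdot)$ is then non-increasing on $[c,\cc]$.

Let $\eta>0$ attain the maximum in \eqref{exceed}, and put $m=\swb(\eta,c)$. By (V3), $\HH_mV(\cdot,m)=0$ on $(0,\eta)$, and $V_x(\eta,m)=p\le U'(\eta;p,m)$. Lemma \ref{lem:comp} now gives
\[
v(\eta)=V(\eta,m)\le U(\eta;p,m)\le\Lambda(p,m)+p\eta\le\Lambda(p,c)+p\eta.
\]
This contradicts \eqref{exceed}.
\end{proof}

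To finish, fix $c$ and $x>0$, and put $v=V(\cdot,c)$ and $m=\swb(x,c)$. By (V2) and (V3),
\[
v''\le rv-\mu v'-mT(v')\quad\text{a.e.\ on }(x,\infty).
\]
The right side is continuous. Its value at $x$ is $V_{xx}(x-,m)$, which is nonpositive by Lemma \ref{lem:local}. So the continuous function $v'$ has a nonpositive upper right Dini derivative at every $x>0$. Hence $v'$ is non-increasing. \qed

\section{Proof of Theorem \ref{thm:main}(iii)}\label{app:small}

Fix $r$ and $c\in(\mu/b,\cc)$. We compare $V$ with the payoffs of two-rate rules at $\sigma=0$; such rules also appear in \cite{AAM23}.

For $s\in[c,\cc]$, the function $\Phi_s(q)=(\mu q+sT(q))/r$ is piecewise linear and strictly decreasing. Let $g_s$ solve $g_s=\Phi_s(g_s')$ with $g_s(0)=0$. Direct integration shows that $g_s$ is strictly concave, and that it has slope $p\in(0,1]$ at
\[
x(p,s)=\zeta(s)+\frac{s-\mu}{r}\log\frac1p,\qquad \zeta(s)=\frac{bs-\mu}{r}\log\frac{bs}{bs-\mu}.
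\]
When $\sigma=0$, $g_s$ is the payoff from paying $s$ while the surplus exceeds $\zeta(s)$, and $bs$ afterwards. Put $V_0=\max_{s\in[c,\cc]}g_s$.

\emph{Step 1: $V_0$ is not concave.} The function $\zeta$ is strictly increasing and strictly concave. Hence
\[
\Lambda_0(p,s):=\max_{x\ge0}\{g_s(x)-px\}=\Phi_s(p)-p\,x(p,s)
\]
is strictly convex in $s$. The difference $\Lambda_0(p,\cc)-\Lambda_0(p,c)$ is negative at $p=1$, and tends to $(\cc-c)/r>0$ as $p\to0$. It therefore vanishes at some $p_0\in(0,1)$. The maximizers of $V_0(x)-p_0x$ are then exactly the two points $x(p_0,c)<x(p_0,\cc)$. This is impossible for a concave function.

\emph{Step 2: $\liminf_{\sigma\to0}V(x,c)\ge V_0(x)$.} The deterministic payment schedule that yields $g_s(x)$ is admissible for every $\sigma$. As $\sigma\to0$, its ruin time converges almost surely to the deterministic one. Apply Fatou's lemma.

\emph{Step 3: if $\sigma^2r<2\mu\cc$ and $V(\cdot,c)$ is concave, then $V(\cdot,c)\le V_0$.} Let $x>0$, $m=\swb(x,c)$ and $v=V(\cdot,m)$. Since $v$ touches a concave function from below at $x$, we have $v''(x-)\le0$. By (V3), \eqref{shape} and $v'\ge0$, it follows that $v''\le0$ on $(0,x)$. The equation $\HH_mv=0$ then gives $v\le\Phi_m(v')$, that is, $v'\le\Phi_m^{-1}(v)$ on $(0,x)$. Comparison for first-order ODEs yields $V(x,c)=v(x)\le g_m(x)\le V_0(x)$.

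If $V(\cdot,c)$ were concave along a sequence $\sigma_n\to0$, Steps 2 and 3 would make $V_0$ a pointwise limit of concave functions. This contradicts Step 1. The strict gain from gambling follows as in Corollary \ref{cor:equiv}. \qed

\section{Proof of Theorem \ref{thm:large}}\label{app:large}

Write $\xi_1=\xi(1,c)$ and $\Lambda_1=\Lambda(1,c)$. All limits are taken as $\cc\to\infty$.

\subsection{The common tangent}
We have $\gamma\cc\to r$. Evaluating $\HH_{\cc}g=0$ at $0$ and at $y_0$, and using $g''\le0$, we get for $b\cc>\mu$
\begin{equation}\label{gbounds}
1<g'(0)\le1+\frac{\mu}{b\cc-\mu},\qquad y_0\le g(y_0)\le\frac{\mu}{r}.
\end{equation}
In particular, $g(y_0)-y_0\to0$. For $p\in(0,1]$, the maximum in \eqref{tangent} is attained at $\eta$ and equals
\[
g(y_0)-y_0+(1-p)y_0+\gamma^{-1}(1-p+p\log p).
\]
For large $\cc$, this is less than $\Lambda_1$ at $p=1$. It tends to $\cc/r$ as $p\to0$, whereas $\Lambda(p,c)\le\max\{\mu,c\}/r$. So \eqref{tangent} has a root.

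The same bound on $\Lambda$ shows that all roots tend to $1$. Hence $\xi\to\xi_1$ and $(1-p)^2/(2\gamma)\to\Lambda_1$, which gives \eqref{asym}. For large $\cc$ we also have
\begin{equation}\label{curv}
-g''\ge\gamma p\ge\frac{r}{2\cc}\quad\text{on }[y_0,\eta].
\end{equation}

Take any root, and let $\hv$ be the right side of \eqref{hatv}. It is concave and $C^1$. The estimates below hold uniformly over the roots. Once \eqref{hatv} is proved, uniqueness follows from $p=\hV_x(2\xi_1,c)$.

\subsection{A concave supersolution}
Fix constants, independent of $\cc$, such that
\begin{equation}\label{consts}
A=\frac{4\mu}{b},\qquad L>\frac{32A}{r},\qquad s_1>\max\Big\{c,\ \frac{2\mu}{b},\ \frac{2A\xi_1}{\Lambda_1},\ \frac{2rL^2}{\Lambda_1}\Big\}.
\end{equation}
Choose $a\in(0,\xi_1)$ with $4a(\mu+s_1)+4ra^2\le1$. Fix $\chi\in C^{1,1}[0,\infty)$ such that $\chi(0)=0$, $\chi>0$ on $(0,\xi_1+a)$, and $\chi(x)=((\xi_1+a-x)^+)^2$ for $x\ge\xi_1-a$. For large $\cc$, define
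\[
w(x,s)=\begin{cases}
\hv(x)-(s-c)(1-p)\chi(x),&c\le s<s_1,\\[1mm]
g(x)+\ep_s\min\{Ax,\ \phi_s(x)\},&s_1\le s\le\cc,
\end{cases}
\]
where
\[
\ep_s=\frac1s-\frac1{\cc},\qquad \phi_s(x)=\frac{r}{16}\Big(\big(L-x\sqrt{s/\cc}\,\big)^+\Big)^2.
\]
We check the hypotheses of Proposition \ref{prop:ver}.

\emph{Step 1: $c\le s<s_1$.} Put $\Psi=\chi''-(\mu+s_1)|\chi'|-r\chi$. This function is bounded, and $\Psi\ge1$ on $(\xi_1-a,\xi_1+a)$. On $(0,\eta)$,
\begin{equation}\label{low}
\HH_sw\le-rp(x-\xi)^++(s-c)\big[T(\hv')-(1-p)\Psi\big].
\end{equation}
There are four regions.
\begin{itemize}
\item On $[0,\xi_1-a]$, Lemma \ref{lem:U} shows that $\hv'-1$ and $-\hv''$ exceed a positive constant for all large $\cc$. Since $p\to1$, the bracket in \eqref{low} is negative, and $w_{xx}<0$.
\item On $(\xi_1-a,\xi_1+a)$, the bracket is nonpositive because $T(\hv')\le1-p$.
\item On $[\xi_1+a,\eta)$, we have $w=\hv$ and, for large $\cc$,
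\begin{equation}\label{strict}
\HH_s\hv=-rp(x-\xi)+(s-c)(1-p)<0.
\end{equation}
\item On $(\eta,\infty)$, we have $\HH_sw=-(\cc-s)(1-g')\le0$.
\end{itemize}
Since $\chi$ is convex on $[\xi_1-a,\infty)$, the $C^1$ function $w(\cdot,s)$ is concave on $[0,\infty)$.

\emph{Step 2: $s_1\le s\le\cc$.} By \eqref{asym} and \eqref{consts}, $\phi_s$ vanishes on $[\eta/2,\infty)$. For $x\le L/2$ we have $\phi_s(x)\ge rL^2/64>Ax$. So $Ax$ and $\phi_s(x)$ cross at a single point $x_s\in(L/2,\eta/2)$. Note that $rL>128\mu$, so $L/2>y_0$. Also $\cc-s=\ep_ss\cc$.

On $(0,x_s)$ we use $T(q+d)\le T(q)-bd$ for $d\ge0$. By \eqref{gbounds}, $-\cc\,T(g')\le b\cc\,(g'(0)-1)\le2\mu$. Hence
\[
\HH_sw\le\ep_ss\big[-\cc\,T(g')-A(b-\mu/s)\big]\le\ep_ss\,[\,2\mu-Ab/2\,]=0.
\]
On $(x_s,\infty)$ we have $w_x\le g'<1$, $-rL/8\le\phi_s'\le0$ and $\phi_s''\le rs/(8\cc)$. By \eqref{gbounds} and \eqref{curv}, $\cc(1-g')\ge rL/4-\mu/2$ there. Hence
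\[
\HH_sw\le\ep_ss\Big[-\cc(1-g')+\frac{r}{8\cc}+\frac{rL}{8}\Big]\le0.
\]
By \eqref{curv}, $g''+\ep_s\phi_s''<0$ on $(x_s,\eta)$, and $w_x$ does not jump upward at $x_s$. Thus $w(\cdot,s)$ is concave.

\emph{Step 3: monotonicity in $s$.} This is clear on each of the two ranges. To join them, we show that
\begin{equation}\label{join}
w(x,s_1)<\hv(x)-s_1(1-p)\chi(x),\qquad 0<x<\eta.
\end{equation}
For $x\ge\eta$, both sides equal $g(x)$.

Let $x\le2\xi_1$. Then $w(x,s_1)/x\le g'(0)+A/s_1$, which tends to $1+A/s_1$. By concavity, $\hv(x)/x\ge\hv(2\xi_1)/(2\xi_1)$, which tends to $1+\Lambda_1/(2\xi_1)$. Since $\chi(x)/x$ is bounded, \eqref{consts} gives \eqref{join}.

On $[2\xi_1,\eta)$ we have $\chi=0$, and $\hv-g$ is positive and decreasing. This gives \eqref{join} on $[\eta/2,\eta)$. For $2\xi_1\le x\le\eta/2$, \eqref{curv} and \eqref{consts} give
\[
\hv-g\ge\frac{r\eta^2}{16\cc}\longrightarrow\frac{\Lambda_1}{8},\qquad \ep_{s_1}\phi_{s_1}\le\frac{rL^2}{16s_1}<\frac{\Lambda_1}{32}.
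\]
This proves \eqref{join}.

In particular $w\ge w(\cdot,\cc)=g\ge0$. The function $w$ is also uniformly Lipschitz in $x$. Proposition \ref{prop:ver} yields $\hV\le w$, and so $\hV(\cdot,c)\le\hv$.

\subsection{Optimality of the strategy}
For $x\ge\eta$, rule (c) earns $g(x)$. Since $\hv$ is affine on $[\xi,\eta]$, rule (a) reduces the remaining cases to $x\le\xi$.

Let $Z$ be reflected downward at $\xi$, with
\[
\mathrm dZ_t=(\mu-\DD_t)\dd t+\sigma\dd W_t-\mathrm dR_t,\qquad Z_0=x,
\]
where $\DD_t$ is the feedback rate in (b), extended by $bc$ below zero. The process $R$ is continuous and increases only when $Z=\xi$. A weak solution exists by Girsanov's theorem. Let $\mathbf e$ be an independent exponential variable with mean $\eta-\xi$, and set
\[
\theta=\inf\{t\ge0\mid R_t>\mathbf e\},\qquad G_t=(\eta-\xi)1_{\{t\ge\theta\}}-R_{t\wedge\theta}.
\]
In the filtration progressively enlarged by $\theta$, the process $W$ is still a Brownian motion. The process $G$ is a compensated single jump, so it is a martingale with $[G,W]=0$. The surplus equals $Z$ before $\theta$ and jumps from $\xi$ to $\eta$ at $\theta$. After that we follow (c).

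We have $\HH_c\hv=0$ on $[0,\xi]$, $\hv'(\xi)=p$ and $\hv(\eta)-\hv(\xi)=p(\eta-\xi)$. So, up to $\tau\wedge\theta$,
\[
\mathrm d\big(e^{-rt}\hv(X_t)\big)=e^{-rt}\big(-\DD_t\dd t+\sigma\hv'(X_t)\dd W_t+p\dd G_t\big).
\]
Since $\hv$ and $\hv'$ are bounded,
\[
\hv(x)=\E\Big[\int_0^{\tau\wedge\theta}e^{-rt}\DD_t\dd t+e^{-r\theta}g(\eta)1_{\{\theta<\tau\}}\Big].
\]
The right side is the payoff of the strategy. This proves \eqref{hatv} and optimality.

\subsection{The gain is strict}
Suppose $V(x,c)=\hv(x)$ for some $x\in(\xi,\eta)$, and put $m=\swb(x,c)$. Then $V(\cdot,m)$ touches $\hv$ from below at $x$. By (V3),
\[
0\le\HH_m\hv(x)=-rp(x-\xi)+(m-c)(1-p),
\]
so $m>c$. If $m<s_1$, then \eqref{strict} forces $x<\xi_1+a$; hence $\chi(x)>0$ and $w(x,m)<\hv(x)$. If $m\ge s_1$, the same inequality follows from \eqref{join}. Either case contradicts $\hv(x)=V(x,m)\le w(x,m)$. \qed

\end{appendices}

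\end{document}
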